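# Simulating Graph Regularizers using Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

When a categorical feature functionally determines other features, their parameters can be eliminated from a linear model. The loss stays the same, but the regularizer changes. This article asks which regularizers arise in this way.

We show that, up to polylogarithmic factors, all graph regularizers do. For every weighted graph on $n$ vertices and every fixed $p\ge1$, there are $O(\log^2 n)$ chains of functional dependencies, with suitably scaled indicator features, on which the plain $\ell_p$ penalty induces the $\ell_p$ smoothness penalty of the graph within a factor $O(\log^6 n)$. The case $p=1$ is known: by Räcke's theorem, one chain suffices. For every $p>1$ we show that even two chains lose a polynomial factor. For ridge regression, our result says that the inverse of every grounded graph Laplacian is spectrally approximated, within a polylogarithmic factor, by a sum of $O(\log^2 n)$ inverse tree Laplacians.

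## 1 Introduction

A categorical feature such as $\mathsf{store}$ can take many values, most of them rarely observed, so a model must be told which values are alike. Databases and statistics do this differently. A database records hierarchies of functional dependencies (FDs), such as $\mathsf{store}\to\mathsf{city}\to\mathsf{country}$. A statistician often draws a similarity graph on the stores and penalizes differences between the parameters of neighbors [20].

Abo Khamis, Ngo, Nguyen, Olteanu and Schleich [1] showed that FDs also act through the penalty. In ridge regression, the determined features can be dropped if the penalty on the remaining parameters $\gamma$ is replaced by $\langle \mathbf B^{-1}\gamma,\gamma\rangle$. Here $\mathbf B=\sum_c\mathbf R_c^\top\mathbf R_c$, and $\mathbf R_c$ maps the one-hot encoding of the key to that of feature $c$. They use this identity to shrink the learning problem, and leave the effect of other norms open.

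We read the identity in the opposite direction. If we are free to design the dimension table, *which regularizers can its FDs induce?*

### Contributions

Our *conceptual contribution* is that hierarchies are nearly as expressive as arbitrary similarity graphs. One hierarchy can only express smoothness along a tree, yet a few overlapping hierarchies can express smoothness along any graph.

The *main difficulty* is that the usual way to approximate a graph by a tree is to cut it into clusters. For $p>1$, a jump across a cut can cost polynomially more than a gradual transition. We therefore build clusters with soft boundaries and turn them into categories only at the end. This leads to three technical contributions.

First, for every $p\ge1$ and arbitrary edge weights, $O(p^2\log^2 n)$ hierarchies simulate the graph regularizer with distortion $O((p\log n)^6)$. Polylogarithmic bounds hold uniformly up to $p=\infty$. For fixed finite $p$ and $\varepsilon>0$, a constant number of hierarchies achieves distortion $O(n^\varepsilon)$.

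Second, by duality, the cost of an optimal $\ell_q$-norm flow is approximated by its cost in a few trees, simultaneously for all demands. This extends Räcke's congestion approximator [18] from $q=\infty$ to all $q$. For $q=2$ it gives a Laplacian preconditioner with polylogarithmic condition number that is just a sum of tree solves. To our knowledge, no subpolynomial distortion with polylogarithmically many trees was known for any fixed $1<q<\infty$.

Third, we prove unconditional lower bounds. Two hierarchies do not suffice for any $p>1$. The number of hierarchies must grow with $p$, and they must be deep. The result also cannot be extended from first differences to second differences.

### Organization

Section 2 fixes notation and Section 3 defines the induced regularizer. Section 4 gives the construction and Section 5 the lower bounds. Section 6 discusses related work and Section 7 lists open problems. The longer proofs are in the appendix.

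## 2 Preliminaries

Logarithms are binary, $q$ is the conjugate exponent of $p$, and $\mathbf 1_A$ is the indicator of a set $A$. We write $f_+$ and $f_-$ for the positive and negative parts of $f$.

### 2.1 Graph regularizers

Let $V$ be the active domain of a categorical feature, which we call the *key*. Let $W=V\cup\{o\}$, where $o$ is an extra *ground* vertex, and let $n=|W|\ge2$. A parameter vector $\gamma\in\mathbb R^V$ is extended by $\gamma(o)=0$.

Let $G$ be a connected simple graph on $W$ with weights $w_e>0$. For $f:W\to\mathbb R$ and an edge $e=xy$, put $\nabla_ef=|f(x)-f(y)|$. The *graph regularizer* and, for finite $p$, the *energy* are
$$\|f\|_G=\big\|(w_e\nabla_ef)_e\big\|_p,\qquad \mathcal E(f)=\|f\|_G^p .$$
Edges to $o$ shrink parameters toward zero. For $p=2$ we have $\mathcal E(\gamma)=\gamma^\top\mathbf L\gamma$, where $\mathbf L$ is the grounded Laplacian with conductances $w_e^2$.

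We write $\mathcal E_S(f)$ for the energy on the edges with both ends in $S$, and $\partial A$ for the set of edges with exactly one end in $A$. We use two elementary facts:

- **(F1)** $\mathcal E_S(f_+)+\mathcal E_S(f_-)\le\mathcal E_S(f)$.
- **(F2)** If nonnegative functions $f_i$ have disjoint supports, their sum is their maximum, so $\nabla_e\sum_if_i\le\max_i\nabla_ef_i$.

### 2.2 Measures, bumps and layers

A *measure* is a function $\mu:W\to\mathbb R_{\ge0}$. Its restriction to $S$ is $\mu|_S$, and $\|f\|_\mu^p=\sum_x\mu(x)|f(x)|^p$.

A *bump* is a nonzero function $\phi:W\to[0,1]$. Its *support* is $S_\phi=\{\phi>0\}$ and its *core* is $K_\phi=\{\phi=1\}$. Its *energy measure* is
$$\nu_\phi(x)=\tfrac12\sum_{e\ni x}(w_e\nabla_e\phi)^p,$$
which has total mass $\mathcal E(\phi)$. A *layer* is a family of bumps with disjoint supports.

## 3 Problem formulation

A category of a feature determined by the key can be identified with the set of key values that map to it. The categories of a chain $\mathsf{key}\to c_1\to\dots\to c_h$ are pairwise nested or disjoint. We allow each indicator column to be rescaled, as happens when features are standardized.

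**Definition 1.** A *hierarchy* is a family $\mathcal H$ of nonempty subsets of $V$, called categories, that are pairwise nested or disjoint. Each $A\in\mathcal H$ has a *scale* $t_A>0$.

Every hierarchy comes from a chain of FDs. For the $r$-th coarsest feature, map $x$ to the $r$-th largest category containing it. If there are fewer than $r$, use the smallest one, or a dummy value if there is none. Indicator columns that are not needed are dropped. A hierarchy has fewer than $2n$ categories, so it can be stored as a parent–child table of linear size.

Consider a linear model over hierarchies $\mathcal H_1,\dots,\mathcal H_k$, with one parameter $\theta_A$ for each category of each hierarchy. Its predictions depend only on $\gamma=\sum_At_A\theta_A\mathbf 1_A$. Hence, for any loss, the penalty $\lambda\|\theta\|_p^p$ is equivalent to the penalty $\lambda\,\Omega(\gamma)^p$, where
$$\Omega(\gamma)=\min\Big\{\|\theta\|_p:\ \sum_At_A\theta_A\mathbf 1_A=\gamma\Big\}. \tag{1}$$
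We call $\Omega$ the *induced regularizer*. Dividing all scales by a constant multiplies $\Omega$ by that constant. Two copies of a category with scales $t,t'$ can be merged into one with scale $\|(t,t')\|_q$.

**Example 1.** For $p=2$ we get $\Omega(\gamma)^2=\langle\mathbf B^{-1}\gamma,\gamma\rangle$, where $\mathbf B=\sum_At_A^2\mathbf 1_A\mathbf 1_A^\top$, provided the indicators span $\mathbb R^V$. With full one-hot encodings and unit scales, this is the matrix $\sum_c\mathbf R_c^\top\mathbf R_c$ of [1]. ∎

**Definition 2.** The hierarchies *simulate $G$ with distortion $D$* if
$$\|\gamma\|_G\le\Omega(\gamma)\le D\,\|\gamma\|_G\qquad\text{for all }\gamma\in\mathbb R^V.$$

**Example 2.** Let $G$ be the unit-weight path $0,1,\dots,m$ with $o=0$. Take the categories $\{x,\dots,m\}$ for $x\ge1$, with unit scales. The parameters in (1) must be the differences $\gamma(x)-\gamma(x-1)$, so this hierarchy simulates $G$ exactly. ∎

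The definition has a dual form. For a demand $d\in\mathbb R^V$, let $\mathrm{opt}(d)$ be the minimum of $\|(z_e/w_e)_e\|_q$ over flows $z$ that route $d$ to the ground. This is the norm dual to $\|\cdot\|_G$. The norm dual to $\Omega$ is $\|(t_Ad(A))_A\|_q$, where $d(A)=\sum_{x\in A}d(x)$. Thus Definition 2 is equivalent to
$$\mathrm{opt}(d)/D\ \le\ \big\|(t_A\,d(A))_A\big\|_q\ \le\ \mathrm{opt}(d)\qquad\text{for all }d. \tag{2}$$

Each hierarchy is a tree, with a root and one node per category. A vertex sits at its smallest category, or at the root if it has none. The edge above $A$ must carry flow $d(A)$, so the middle term of (2) is the combined cost of routing $d$ in the $k$ trees.

## 4 Simulating a graph with few hierarchies

**Theorem 4.1.** *Let $1\le p<\infty$ and $b\ge2$, and put $\Lambda=1+p\log n/\log b$. Every connected weighted graph on $n$ vertices is simulated by $O(\Lambda^2)$ hierarchies with distortion*
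$$O\big(\Lambda^4(bp\log n)^2\big).$$
*The implied constants are absolute. For $\log n<p\le\infty$, the same holds with $p$ replaced by $\log n$ in both bounds. For $p=2$, the hierarchies can be found deterministically with polynomially many arithmetic operations and square roots.*

The choices $b=2$ and $b=\max\{2,n^{\varepsilon/3}\}$ give the bounds in the introduction. The statement about flows follows from (2). For $p=2$, squaring (2) gives the following.

**Corollary 4.2.** *For every grounded Laplacian $\mathbf L$ there are $k=O(\log^2n)$ hierarchies whose matrices $\mathbf B_i=\sum_{A\in\mathcal H_i}t_A^2\mathbf 1_A\mathbf 1_A^\top$ satisfy*
$$\sum_{i=1}^k\mathbf B_i\ \preceq\ \mathbf L^{-1}\ \preceq\ O(\log^{12}n)\sum_{i=1}^k\mathbf B_i .$$

The matrix $\mathbf B_i$ is the inverse Laplacian of the $i$-th tree, with resistances $t_A^2$ and grounded root, read at the nodes where the vertices sit. It can be applied to a vector in $O(n)$ time by one aggregation up the hierarchy and one down.

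### 4.1 The main ideas

On a path, the indicator of an interior interval of length $\ell$ has energy $2$. A tent function on that interval has energy of order $\ell^{1-p}$. So for $p>1$ the model must be able to express tents cheaply. A tent is an average of the indicators of its level sets, and these sets are nested. More generally, the level sets of all bumps in a layer form one hierarchy.

It therefore suffices to find a few layers in which every $\gamma$ has a cheap expansion. We build layers from fine to coarse. Each one covers most of a given measure by bumps on which low-energy functions are nearly constant. The uncovered mass and the energy of the bumps make up the measure for the next round. We then expand $\gamma$ in products of bumps from different rounds.

Until the last step we assume $p<\infty$. Put
$$\alpha=10\,bp\log n .$$

### 4.2 Soft expander decomposition

**Lemma 4.3.** *For every measure $\mu$ there is a layer $\mathcal F$ such that, with $K=\bigcup_{\phi\in\mathcal F} K_\phi$ and*
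$$\mu'=\mu|_{W\setminus K}+\sum_{\phi\in\mathcal F}\nu_\phi, \tag{3}$$
*the following hold.*

- *(a) $\mu'(W)\le\mu(W)/b$.*
- *(b) $\mathcal E(\phi)\le\mu(K_\phi)$ for all $\phi\in\mathcal F$.*
- *(c) For every $f:W\to\mathbb R$ there are constants $m_\phi$ with*
$$\sum_{\phi\in\mathcal F}\|f-m_\phi\|^p_{\mu|_{S_\phi}+\nu_\phi}\le\alpha^p\,\mathcal E(f).$$

The proof is in Appendix A.1. In the next inequality, the coefficient of $\|f\|_\mu$ is exactly $1$. This is why losses add up across rounds instead of multiplying.

**Corollary 4.4.** *If a layer satisfies (b) and (c), then $\|f\|_{\mu'}\le\|f\|_\mu+2\alpha\|f\|_G$ for all $f$.*

*Proof.* By Minkowski's inequality and (c),
$$\|f\|_{\mu'}\le\Big(\|f\|^p_{\mu|_{W\setminus K}}+\sum_\phi|m_\phi|^p\,\mathcal E(\phi)\Big)^{1/p}+\alpha\|f\|_G .$$
By (b) we may replace $\mathcal E(\phi)$ by $\mu(K_\phi)$. By (c), replacing $m_\phi$ by $f$ on each core then costs another $\alpha\|f\|_G$, and it turns the first term into $\|f\|_\mu$. ∎

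### 4.3 Expansion in layers

Let $U$ bound the ratio of the largest to the smallest edge weight, and put
$$J=1+\big\lceil\log_b(n^{p+2}U^p)\big\rceil .$$

**Proposition 4.5.** *There are $k=J(J+1)$ layers of bumps vanishing at $o$ such that every $\gamma\in\mathbb R^V$ has an expansion $\gamma=\sum_a\beta_a\,a$ in these bumps with*
$$\Big(\sum_a|\beta_a|^p\,\mathcal E(a)\Big)^{1/p}\le16\,k^{1/p}J^2\alpha^2\,\|\gamma\|_G .$$

The proof is in Appendix A.2.

### 4.4 From layers to hierarchies

**Proposition 4.6.** *The graph $G$ is simulated by $k=J(J+1)$ hierarchies with distortion $32kJ^2\alpha^2$.*

*Proof.* Let $a$ be a bump from Proposition 4.5, with values $0=v_0<v_1<\cdots$. For $r\ge1$ define
$$A_r=\{a\ge v_r\},\qquad\Delta_r=v_r-v_{r-1},\qquad F_r=\sum_{e\in\partial A_r}w_e^p(\nabla_ea)^{p-1}.$$
Since $G$ is connected, $F_r>0$. Give $A_r$ the scale $t_r=\Delta_r^{1-1/p}F_r^{-1/p}$. The sets obtained from one layer form a hierarchy.

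Note that $\sum_{r:\,e\in\partial A_r}\Delta_r=\nabla_ea$. So for $g_a=\sum_rt_r\theta_r\mathbf 1_{A_r}$, Hölder's inequality gives
$$(\nabla_eg_a)^p\le\sum_{r:\,e\in\partial A_r}(\nabla_ea)^{p-1}\,|\theta_r|^p/F_r .$$
Multiplying by $w_e^p$ and summing over edges yields $\mathcal E(g_a)\le\sum_r|\theta_r|^p$. An edge meets the supports of at most $2k$ bumps, so $\|\sum_ag_a\|_G\le(2k)^{1-1/p}\|\theta\|_p$. Therefore
$$\|\gamma\|_G\le(2k)^{1-1/p}\,\Omega(\gamma).$$

Conversely, $a=\sum_r\Delta_r\mathbf 1_{A_r}$ is represented by $\theta_r=(\Delta_rF_r)^{1/p}$, and $\sum_r\Delta_rF_r=\mathcal E(a)$. Proposition 4.5 thus gives $\Omega(\gamma)\le16k^{1/p}J^2\alpha^2\|\gamma\|_G$. Dividing all scales by $(2k)^{1-1/p}$ finishes the proof. ∎

### 4.5 Arbitrary weights

**Proposition 4.7.** *Suppose that every connected graph with at most $n$ vertices and weight ratio at most $n^{12}$ is simulated by $k$ hierarchies with distortion $D$. Then every connected graph on $n$ vertices is simulated by $2k$ hierarchies with distortion $8D$.*

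The proof is in Appendix A.3.

*Proof of Theorem 4.1.* For $U=n^{12}$ we have $J=O(\Lambda)$, so Propositions 4.6 and 4.7 give the first claim.

For $p>\log n$, use the hierarchies built for the exponent $\log n$. The vectors $\theta$ and $(w_e\nabla_e\gamma)_e$ have $n^{O(1)}$ coordinates, so their $\ell_p$ and $\ell_{\log n}$ norms agree within an absolute constant.

Every step of the construction is explicit except Lemma 4.3. Appendix A.1 gives its algorithm for $p=2$. ∎

## 5 Limits of FD-induced regularizers

For $p=1$, one shallow hierarchy achieves polylogarithmic distortion [18]. The situation is different for every $p>1$.

**Theorem 5.1.** *Let $1<p\le\infty$. All graphs below have unit weights and ground vertex $0$.*

1. *Two hierarchies simulating the $n$-cycle have distortion at least a constant times $(\sqrt n/\log n)^{1/q}$.*
2. *Any $k$ hierarchies simulating the grid $\{0,\dots,m\}^{k+1}$, which has $n=(m+1)^{k+1}$ vertices, have distortion at least*
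$$\frac{n^{1/(k+1)-1/p}}{4(k+1)^3}.$$
3. *If any number of hierarchies simulate the path $0,\dots,m$ with distortion $D$, then vertex $m$ lies in at least $m/D^q$ categories.*

By part 2, subpolynomial distortion requires at least $p-1$ hierarchies. For $p=\infty$, polylogarithmic distortion requires at least of order $\log n/\log\log n$ hierarchies. Part 3 shows that the long chains in our construction are unavoidable.

Finally, not every natural smoothness penalty can be induced.

**Proposition 5.2.** *Let $1<p<\infty$ and $V=\{1,\dots,m\}$. Let $N(\gamma)$ be the $\ell_p$ norm of the second differences $\gamma(x)-2\gamma(x-1)+\gamma(x-2)$, $x\in V$, where $\gamma(0)=\gamma(-1)=0$. If any number of hierarchies satisfy $N\le\Omega\le DN$, then $D\ge m^{1/p}/2$.*

Both proofs are in Appendix B.

## 6 Related work

The induced regularizer for $p=2$ is due to [1]. Yan and Bien [22] use an $\ell_1$ penalty over one hierarchy to aggregate rare features. In both works the hierarchies are given.

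The closest result to Theorem 4.1 is Räcke's decomposition [18], which gives (2) for $q=\infty$ with one tree. At the other endpoint, $q=1$, flow costs are approximated using random tree embeddings [6] and sparse covers [19]. Our contribution is the range in between. In that range, Englert and Räcke [5] obtain $O(\log n)$-competitive oblivious routings from convex combinations of polynomially many trees. Their ratio is better than our distortion, but they do not get few trees. For congestion, Goranci et al. [8] replace the trees by $O(\sqrt{|E|})$ electrical flows.

For $p=2$, single trees have long served as preconditioners. Examples are low-stretch spanning trees [4] and Räcke trees [13], both with polynomial condition numbers. Polylogarithmic or better condition numbers on general graphs come from recursive sparsification [21], products of sparse matrices [17], or approximate elimination [10]. Corollary 4.2 is a structural statement and does not give a faster solver. In form it is closest to the additive preconditioner of Bramble, Pasciak and Xu [3], which relies on nested finite element meshes.

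Our proofs borrow several ideas. Lemma 4.3 is a soft $\ell_p$ version of boundary-linked expander decomposition [9]. Its proof uses buffers around cuts, as in [14], and Maz'ya's truncation method [15]. Property (c) and Corollary 4.4 resemble the cutoff Sobolev inequalities of Barlow and Bass [2]. Building levels from the bottom up and intersecting them follows the approach of Li, Rao and Wang [11] for $p=1$. The coloring in the proof of Theorem 5.1(2) is a standard device from dimension theory [16].

## 7 Open Problems

For ridge regression, polylogarithmic distortion needs at least three hierarchies, and $O(\log^2n)$ suffice. We do not know whether a constant number suffices.

We have not optimized the exponent in the distortion, and its true order is open.

Our construction is polynomial for $p=2$, and we make no running time claim for other $p$. A nearly linear construction would make (2) a tool for flow algorithms.

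## A Missing details from Section 4

### A.1 Proof of Lemma 4.3

Put $\epsilon=1/(b\log n)\le1/2$ and $\delta=\epsilon/(6p)$. For a bump $\phi$, let
$$\nu^+_\phi(x)=\sum_{y\sim x}w_{xy}^p\,(\phi(x)-\phi(y))_+^p .$$
This measure places the energy of each edge at its higher end. It is supported on $S_\phi$ and has mass $\mathcal E(\phi)$. We track the potential
$$\Psi(\mathcal F)=\mu(W\setminus K)+\sum_{\phi\in\mathcal F}\mathcal E(\phi)+\epsilon\sum_{\phi\in\mathcal F}\big(\mu(S_\phi)+\mathcal E(\phi)\big)\log|S_\phi| .$$
Its first two terms add up to $\mu'(W)$. We start with $\mathcal F=\{\mathbf 1_W\}$, for which $\Psi=\mu(W)/b$.

**Splitting a bump.** Fix $\phi\in\mathcal F$, and write $S=S_\phi$ and $\sigma=\mu|_S+\nu_\phi^+$. Let $f:S\to\mathbb R_{\ge0}$ be positive on at most half of the vertices of $S$. For $h>0$, let $\chi$ be the function $(f-h)/(\delta h)$ truncated to $[-1,1]$. Consider the inequality
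$$\epsilon\,\sigma\{f>h\}\ \le\ \sigma\{|f-h|<\delta h\}+\tfrac32\,\mathcal E_S(\chi). \tag{4}$$

If (4) fails, replace $\phi$ by $\phi_1=\min(\phi,\chi_+)$ and $\phi_2=\min(\phi,\chi_-)$, both taken to be zero outside $S$. Their supports are $S_1=\{f>h\}$ and $S_2=\{f<h\}$. These are disjoint and nonempty, and $|S_1|\le|S|/2$.

We claim that $\Psi$ decreases. Take an edge $xy$ with $\phi_1(x)>\phi_1(y)$, so that $x\in S_1$. If $\phi_1(y)=\phi(y)$, the difference is at most $\phi(x)-\phi(y)$. Otherwise $y\in S$ and the difference is at most $\chi_+(x)-\chi_+(y)$. The same argument applies to $\phi_2$. Hence
$$\mathcal E(\phi_1)\le\nu^+_\phi(S_1)+\mathcal E_S(\chi_+),\qquad\mathcal E(\phi_2)\le\nu^+_\phi(S_2)+\mathcal E_S(\chi_-).$$
Only vertices with $|f-h|<\delta h$ leave $K$. Also $\log|S_1|\le\log|S|-1$ and $\log|S_2|\le\log|S|$. By (F1), the change in $\Psi$ is therefore at most
$$\mu\{|f-h|<\delta h\}+(1+\epsilon\log|S|)\,\mathcal E_S(\chi)-\epsilon\,\sigma(S_1).$$
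Since $\epsilon\log|S|\le1/2$ and (4) fails, this is negative.

Each split increases the number of disjoint nonempty supports. So after fewer than $n$ splits, (4) holds for every bump and all admissible $f$ and $h$. At that point $\mu'(W)\le\Psi\le\mu(W)/b$. Now delete every bump with $\mathcal E(\phi)>\mu(K_\phi)$. This only decreases $\mu'(W)$, so (a) and (b) hold.

**Proof of (c).** Integrate (4) against $ph^{p-1}\,dh$ over $(0,\infty)$. The left side gives $\epsilon\|f\|_\sigma^p$. The first term on the right gives
$$\big((1-\delta)^{-p}-(1+\delta)^{-p}\big)\|f\|^p_\sigma\le3p\delta\,\|f\|_\sigma^p=\tfrac\epsilon2\|f\|_\sigma^p,$$
where we used $p\delta\le1/12$.

For the second term, fix an edge $e$ inside $S$. Let $\ell(h)$ be the length of the intersection of $[(1-\delta)h,(1+\delta)h]$ with the interval between the two values of $f$ on $e$. Then $\nabla_e\chi=\ell(h)/(\delta h)$ and $\ell(h)\le\nabla_ef$. By Fubini's theorem,
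$$\int_0^\infty\ell(h)\frac{dh}h=\nabla_ef\cdot\ln\frac{1+\delta}{1-\delta}\le3\delta\,\nabla_ef .$$
Hence
$$\int_0^\infty(\nabla_e\chi)^p\,ph^{p-1}dh\le3p\delta\cdot\delta^{-p}(\nabla_ef)^p=\tfrac\epsilon2\,\delta^{-p}(\nabla_ef)^p.$$
Together these bounds give $\|f\|_\sigma^p\le\frac32\delta^{-p}\mathcal E_S(f)$.

Now let $f:S\to\mathbb R$ be arbitrary, and let $m$ be a median of its values. Apply the last bound to $(f-m)_+$ and $(f-m)_-$, and use (F1):
$$\min_{m}\|f-m\|_\sigma^p\le\tfrac32\,\delta^{-p}\,\mathcal E_S(f). \tag{5}$$

The supports are disjoint, so summing (5) over $\mathcal F$ gives (c) with $\nu^+_\phi$ in place of $\nu_\phi$ and with constant $3/(2\delta)=9bp\log n$.

To obtain $\nu_\phi$ from $\nu_\phi^+$, move half of the mass of each edge to its lower end. At most two bumps are nonzero on an edge $e$, so the total mass moved across $e$ is at most $w_e^p$. By Minkowski's inequality, the $p$-th root of the left side of (c) grows by at most $\|f\|_G$. Since $9bp\log n+1\le\alpha$, this proves (c).

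**The algorithm for $p=2$.** We may stop splitting a bump as soon as it satisfies (5) for all $f$. For $p=2$, both sides of (5) are quadratic forms. Gaussian elimination therefore either verifies (5) or returns a violating $f$.

In the second case, the argument above shows that one of $(f-m)_\pm$, with $m$ a median, violates (4) for a set of $h$ of positive measure. After multiplication by $h^2$, inequality (4) is piecewise quadratic in $h$ with $O(n)$ pieces. So a violating $h$ can be found in polynomial time. ∎

### A.2 Proof of Proposition 4.5

**The rounds.** We construct layers $\mathcal F_0,\dots,\mathcal F_J$. Write $u_i=\sum_{\phi\in\mathcal F_i}\phi$ and $\nu_i=\sum_{\phi\in\mathcal F_i}\nu_\phi$.

Let $\mathcal F_0$ consist of the indicators of all single vertices of $W$, and put $\mu_0=\nu_0$. Then $\mu_0(W)\le n^2w_{\max}^p$. For $0<i<J$, let $\mathcal F_i$ be given by Lemma 4.3 for $\mu_{i-1}$, and put $\mu_i=\mu_{i-1}'$.

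By (a) and the choice of $J$, we have $\mu_{J-1}(W)\le(w_{\min}/n)^p$. Every $f$ satisfies $|f(x)-f(o)|\le n\|f\|_G/w_{\min}$. So $\mathcal F_J=\{\mathbf 1_W\}$ satisfies (a)–(c) for $\mu_{J-1}$, and we put $\mu_J=\mu_{J-1}'=0$.

For $0\le i<j\le J$, $\phi\in\mathcal F_i$ and $\psi\in\mathcal F_j$, define
$$a_{\phi\psi}=\phi\,\psi\prod_{i<l<j}(1-u_l).$$
For each pair $(i,j)$, the nonzero functions among these form a layer. They do not depend on $\gamma$.

**The expansion.** Fix $\gamma$ with $\|\gamma\|_G=1$. For $i\ge1$ and $\phi\in\mathcal F_i$, let $m_\phi$ be the constants from (c) for $f=\gamma$. For $\phi=\mathbf 1_{\{x\}}\in\mathcal F_0$, put $m_\phi=\gamma(x)$. Let $m^*$ be the constant of the single bump in $\mathcal F_J$. We claim that
$$\gamma-m^*=\sum_{i<j}\ \sum_{\phi\in\mathcal F_i,\ \psi\in\mathcal F_j}(m_\phi-m_\psi)\,a_{\phi\psi}. \tag{6}$$

To see this at a vertex $x$, select each round $i$ independently with probability $u_i(x)$. Give a selected round the constant $m_\phi$ of its bump at $x$. Rounds $0$ and $J$ are always selected, so the differences between consecutive selected rounds add up to $\gamma(x)-m^*$. Rounds $i<j$ are consecutive selected rounds with probability $a_{\phi\psi}(x)$, where $\phi,\psi$ are their bumps at $x$. Taking expectations gives (6).

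**The residuals.** Let $r_i=|\gamma-m_\phi|$ on $S_\phi$ for each $\phi\in\mathcal F_i$, and $r_i=0$ elsewhere. Put $s_i=u_ir_i$. Then $r_0=s_0=0$. For $i\ge1$, property (c) gives
$$\|s_i\|_{\mu_{i-1}}\le\|r_i\|_{\mu_{i-1}}\le\alpha. \tag{7}$$

For $g=|\gamma-m_\phi|$ and $e=xy$,
$$\nabla_e(\phi g)\le\frac{g(x)+g(y)}2\,\nabla_e\phi+\frac{\phi(x)+\phi(y)}2\,\nabla_e\gamma .$$
Multiply by $w_e$ and take the $\ell_p$ norm over all pairs $(e,\phi)$ with $\phi\in\mathcal F_i$. The first term contributes at most $\alpha$, by convexity and (c). The second contributes at most $1$, since $\sum_\phi(\phi(x)+\phi(y))/2\le1$. By (F2), $\|s_i\|_G\le\alpha+1\le2\alpha$.

Starting from (7) and applying Corollary 4.4 at most $J$ times, we obtain
$$\|s_i\|_{\nu_l}\le\|s_i\|_{\mu_l}\le\alpha+4J\alpha^2\le5J\alpha^2\qquad(l\ge i). \tag{8}$$

**The cost of one layer.** Fix $i<j$. We bound
$$C^p=\sum_{\phi,\psi}|m_\phi-m_\psi|^p\,\mathcal E(a_{\phi\psi})=\sum_{(x,y)}w_{xy}^p\sum_{\phi,\psi}|m_\phi-m_\psi|^p\big(a_{\phi\psi}(x)-a_{\phi\psi}(y)\big)_+^p,$$
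where $(x,y)$ ranges over ordered adjacent pairs. Let $X$ be the union of the supports of this layer. Only pairs with $x\in X$ contribute, and each $x\in X$ determines the unique $\phi,\psi$ with $a_{\phi\psi}(x)>0$.

For $e=xy$ put $g_l(e)=\max_{\eta\in\mathcal F_l}\nabla_e\eta$. Then $\nabla_eu_l\le g_l(e)$ by (F2), and
$$\sum_{e\ni x}(w_eg_l(e))^p\le2\nu_l(x).$$

Numbers $y_r,y_r'\in[0,1]$ satisfy
$$\prod_r y_r-\prod_r y'_r\le\sum_r|y_r-y'_r|\prod_{r'\ne r}y_{r'}.$$
To see this, replace $y_r'$ by $\min(y_r,y_r')$ and telescope. Applied to the factors of $a_{\phi\psi}$, this gives
$$\big(a_{\phi\psi}(x)-a_{\phi\psi}(y)\big)_+\le\nabla_e\phi+\phi(x)\sum_{i<l<j}g_l(e)+\phi(x)\nabla_e\psi .$$
Multiply by $|m_\phi-m_\psi|\le r_i(x)+r_j(x)$. The product is at most
$$r_i(x)\nabla_e\phi+r_j(x)\nabla_e\psi+\sum_{i<l\le j}s_i(x)g_l(e)+\sum_{i\le l<j}r_j(x)g_l(e).$$

We bound the $\ell_p$ norm of each term, multiplied by $w_e$, over the pairs $(x,y)$ with $x\in X$.

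- The first two terms have norm at most $2\alpha$ each, by (c). The first is zero if $i=0$.
- Each term $s_ig_l$ has norm at most $2\|s_i\|_{\nu_l}\le10J\alpha^2$, by (8).
- A vertex of $X$ lies in no core of any round strictly between $i$ and $j$. By (3), $\nu_l\le\mu_{j-1}$ on $X$ for all $i\le l<j$. So each term $r_jg_l$ has norm at most $2\|r_j\|_{\mu_{j-1}}\le2\alpha$, by (7).

Hence $C\le4\alpha+10J^2\alpha^2+2J\alpha\le16J^2\alpha^2$.

**Grounding.** Subtract from (6) its value at $o$. This writes $\gamma$ as a combination of the functions $a-a(o)$, with the same coefficients. Each of the $J(J+1)/2$ layers has at most one bump $a$ with $a(o)\ne0$. Replace it by $(a-a(o))_+$ and $(a-a(o))_-$, which form one extra layer after zero functions are discarded. By (F1) the cost does not increase. Summing $C^p$ over all pairs $(i,j)$ completes the proof. ∎

### A.3 Proof of Proposition 4.7

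Put $M=n^5$. An edge has *class* $j$ if $M^j\le w_e<M^{j+1}$. Let $E_j$ be the set of these edges. Let $\mathcal P_j$ be the partition of $W$ into the connected components of the edges of class at least $j$.

For each $j$ with $E_j\ne\emptyset$, let $X_j$ be the space of functions that vanish at $o$ and are constant on the blocks of $\mathcal P_{j+1}$. With $\tau_j=M^j/n^3$, give it the norm
$$N_j(g)^p=\sum_{e\in E_j\cup E_{j-1}}(w_e\nabla_eg)^p+\tau_j^p\sum_x|g(x)|^p .$$
Let $N(\gamma)$ be the minimum of $(\sum_jN_j(g_j)^p)^{1/p}$ over all decompositions $\gamma=\sum_jg_j$ with $g_j\in X_j$. We claim that
$$\tfrac14\|\gamma\|_G\le N(\gamma)\le2\|\gamma\|_G. \tag{9}$$

**Upper bound.** Label each $t\in[\min_W\gamma,\max_W\gamma]$ by the largest class of an edge $xy$ with $\gamma(x)\le t\le\gamma(y)$. Such an edge exists by connectivity. Put
$$g_j(x)=\int_0^{\gamma(x)}\mathbf 1[t\text{ has label }j]\,dt .$$
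Then $g_j\in X_j$, $\sum_jg_j=\gamma$, and $\sum_j\nabla_eg_j=\nabla_e\gamma$. So the edge terms of $\sum_jN_j(g_j)^p$ total at most $\mathcal E(\gamma)$.

Moreover, $\|g_j\|_\infty\le\sum_{e\in E_j}\nabla_e\gamma$. This gives $\tau_j\|g_j\|_p\le\max_{e\in E_j}w_e\nabla_e\gamma$, so the vertex terms also total at most $\mathcal E(\gamma)$.

**Lower bound.** Take an optimal decomposition, with $g_j=0$ when $E_j=\emptyset$. For $e\in E_i$ we have $\nabla_e\gamma\le\sum_{s\ge0}\nabla_eg_{i+s}$. We bound the weighted $\ell_p$ norm over all edges separately for each $s$.

For $s=0$ and $s=1$ it is at most $N(\gamma)$. For $s\ge2$, each of the at most $n^2/2$ edges $e\in E_{j-s}$ satisfies
$$w_e\nabla_eg_j\le2M^{j-s+1}N_j(g_j)/\tau_j=2n^3M^{1-s}N_j(g_j).$$
So the norm is at most $M^{2-s}N(\gamma)$. The sum over all $s$ is at most $4N(\gamma)$, which proves (9).

**The hierarchies.** The norm $N_j$ is an $\ell_p$ direct sum of graph regularizers, one for each block $Y$ of $\mathcal P_{j-1}$. The vertices of this graph are a ground and the blocks of $\mathcal P_{j+1}$ inside $Y$ that avoid $o$. After merging parallel edges, its weights lie between $M^{j-1}$ and $n^2M^{j+1}$, so their ratio is at most $n^{12}$.

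Apply the hypothesis to each of these graphs and take unions over $Y$. This gives $k$ hierarchies whose induced regularizer on $X_j$ lies between $N_j$ and $DN_j$. The hierarchies for all $j$ together therefore satisfy $N\le\Omega\le DN$.

A category built for $j$ is a union of blocks of $\mathcal P_{j+1}$ and lies inside one block of $\mathcal P_{j-1}$. Hence a category built for $j'\le j-2$ either contains it or is disjoint from it. So, for each $r\le k$, the $r$-th hierarchies of all even $j$ merge into one hierarchy, and likewise for odd $j$. Dividing the scales by $4$ and using (9) gives distortion $8D$. ∎

## B Missing details from Section 5

Here $q<\infty$. For $x,y\in W$, let $\rho(x,y)$ be the sum of $t_A^q$ over the categories that contain exactly one of $x,y$. This is the sum of the distances in the trees with edge lengths $t_A^q$, so it satisfies the triangle inequality. By (1) and Hölder's inequality,
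$$\rho(x,y)^{1/q}=\max_{\gamma\ne0}\frac{|\gamma(x)-\gamma(y)|}{\Omega(\gamma)}. \tag{10}$$

### B.1 Proof of Theorem 5.1

**Part 1.** We may assume that $n$ is large. Number the edges $1,\dots,n$, so that edge $i$ joins $i-1$ and $i$ modulo $n$. For $z\in\mathbb R^n$, let $d_z(x)=z_x-z_{x+1}$. Then $\mathrm{opt}(d_z)=\min_c\|z-c\mathbf 1\|_q$.

Split each category $A$ into maximal intervals $\{i,\dots,j-1\}$, and call $(i,j)$ a *chord* of $A$. The chords of $A$ have distinct ends, these ends form $\partial A$, and
$$d_z(A)=\sum_{\text{chords }(i,j)\text{ of }A}(z_i-z_j).$$
The intervals of one hierarchy are nested or disjoint, so its chords do not cross. The chords of two hierarchies can thus be drawn on the two sides of a line, and they form a planar graph on $\{1,\dots,n\}$.

By the planar separator theorem [12], this set splits into $X,Y,Z$ with $|X|,|Y|\le2n/3$, $|Z|\le\sqrt{8n}$, and no chord between $X$ and $Y$. Take $z=\mathbf 1_X$. Both $X$ and its complement have at least $n/4$ elements, so $\mathrm{opt}(d_z)\ge\frac12(n/4)^{1/q}$. Also $|d_z(A)|\le|Z\cap\partial A|$. By (2),
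$$\frac{(n/4)^{1/q}}{2D}\le\big\|(t_A|Z\cap\partial A|)_A\big\|_q. \tag{11}$$

To bound the right side, group the categories by hierarchy and by $\lfloor\log|A|\rfloor$. There are $O(\log n)$ groups. Within a group, no category contains two disjoint ones. So the group consists of nested chains, and sets from different chains are disjoint.

For a chain $Q$, let $z^Q_i=1$ if $i\in Z$ is a left end of a chord of a set in $Q$. Let $z_i^Q=-1$ if $i\in Z$ is a right end of such a chord, and $z^Q_i=0$ otherwise. Nestedness prevents $i$ from being both. Then $d_{z^Q}(A)=|Z\cap\partial A|$ for all $A\in Q$.

Let $z'=\sum_Q\xi_Qz^Q$, summed over the chains of one group with independent uniform signs $\xi_Q$. Each edge meets at most two chains, so $\|z'\|_q\le2|Z|^{1/q}$. For $A\in Q$ we have $\mathbb E[\xi_Qd_{z'}(A)]=|Z\cap\partial A|$. By Jensen's inequality and (2),
$$\sum_{A\text{ in the group}}\big(t_A|Z\cap\partial A|\big)^q\le\mathbb E\sum_A|t_Ad_{z'}(A)|^q\le2^q|Z| .$$
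So the right side of (11) is $O((\sqrt n\log n)^{1/q})$, and the claim follows.

**Part 2.** Put $r=k+1$. We use the Hex theorem [7]: every coloring of $\{0,\dots,m\}^r$ with $r$ colors has a monochromatic sequence joining two opposite faces, in which consecutive points differ by at most $1$ in every coordinate.

By (10), grid neighbors have $\rho\le1$. So consecutive points of such a sequence have $\rho\le r$.

Let $h_i(x)$ be the distance from $x$ to the root in the $i$-th tree. Color $x$ by a residue modulo $r$ that differs from the residues of all $k$ numbers $\lfloor h_i(x)/r\rfloor$. Take a monochromatic sequence from $x$ to $y$ as above.

Its color forbids each $h_i$ from entering periodic half-open bands of width $r$, separated by gaps of width $kr$. A step changes $h_i$ by at most $r$, so it cannot jump over a band. Thus $h_i$ stays in an interval $[H,H+kr)$.

The tree paths between consecutive points then stay at depth at least $H-r$. So $x$ and $y$ have a common ancestor of at least that depth, and their distance in this tree is at most $2r^2$. Summing over the trees gives $\rho(x,y)\le2r^3$.

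The coordinate function $\gamma$ that separates the two faces has $|\gamma(x)-\gamma(y)|=m$ and $\|\gamma\|_G\le n^{1/p}$. By (10), $m/(Dn^{1/p})\le2r^3$. Since $m\ge n^{1/r}/2$, the claim follows.

**Part 3.** Every category satisfies $t_A\le\|t_A\mathbf 1_A\|_G\le\Omega(t_A\mathbf 1_A)\le1$. So $\rho(0,m)$ is at most the number of categories containing $m$. Taking $\gamma(x)=x$ in (10) gives
$$\rho(0,m)\ge\Big(\frac{m}{Dm^{1/p}}\Big)^q=\frac{m}{D^q}. \qquad∎$$

### B.2 Proof of Proposition 5.2

Each first difference is a sum of at most $m$ second differences, so $|\gamma(x)-\gamma(x-1)|\le m^{1/q}N(\gamma)$. By (10), $\rho(x-1,x)\le m$, and hence $\rho(0,m)\le m^2$.

The function $\gamma(x)=x(x+1)/2$ has $N(\gamma)=m^{1/p}$. By (10) again,
$$\frac{m^2}{2Dm^{1/p}}\le m^{2/q},$$
which rearranges to $D\ge m^{1/p}/2$. ∎
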